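\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\sub}{\sqsubseteq}
\newcommand{\pad}[1]{\langle #1\rangle}
\DeclareMathOperator{\red}{red}
\DeclareMathOperator{\last}{last}
\DeclareMathOperator{\Pat}{Pat}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\val}{val}

\title{Recognizing Preferred History Updates:\\
Undecidability and Transfinite Ranks\\ over Three or More Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the preferred history semantics of Berger, Lehmann and Schlechta, an agent
ranks finite histories, prefers sub-histories, and believes what holds at the end
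of the best histories that explain its observations. We study which update
operators, on observation sequences of all lengths, arise in this way over a
fixed finite set of $k$ models. They are characterized by a covering condition
and two loop conditions. For every $k\geq 3$, it is undecidable
($\Pi^0_1$-complete) whether the operator of a given finite automaton is one of
them. For such $k$, the loops can be replaced neither by a condition that is
effectively checkable on automata, nor by universal postulates that mention a
bounded number of belief sets. For $k\geq 3$ we also determine the scale that the
rankings require: the ordinal $\omega^{\omega^{k-2}}$ always suffices, and some
finite-state operator needs all of it.
\end{abstract}

\section{Introduction}

\subsection{Overview}

An agent receives a sequence $\sigma$ of reliable but incomplete observations of
a changing world, and then holds beliefs $[\sigma]$ about its present state.
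Berger, Lehmann and Schlechta~\cite{BLS} proposed to derive these beliefs from a
well-founded ranking of finite histories. The ranking obeys a principle of
inertia: deleting states from a history makes it more plausible. They asked which
operators $[\;]$ can be obtained in this way.

Their answer has two parts. The first is a list of short postulates in the style
of Alchourr\'on, G\"ardenfors and Makinson (AGM), which are sound for the
semantics. The second is a representation theorem, \cite[Theorem 3.2]{BLS}. That
theorem treats one length of observation sequences at a time, does not impose
inertia, and uses a loop condition, i.e.\ a condition on arbitrarily long chains
of comparisons. One would like to know whether the semantics itself, with all
lengths and with inertia, is captured by finitely many postulates of the first
kind. One would also like to know whether one can test that an agent conforms to
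it, and whether its abstract scale can be replaced by the natural numbers.

We answer these questions for a fixed finite set of $k$ models. For $k\geq 3$,
and so already for two propositional variables, all three answers are negative,
even for agents with finitely many epistemic states.

\begin{enumerate}
\item Whether the operator of a finite automaton comes from a ranking of
histories is $\Pi^0_1$-complete (Theorem~\ref{the:undec}). The problem stays
undecidable if rankings are required to put shorter histories first, and also if
all acyclic relations that obey inertia are admitted.
\item No finite set of first-order postulates in the vocabulary of
\cite[Section 2]{BLS} characterizes these operators, whatever quantifiers it
uses. The same holds for any language whose sentences can be checked on finite
automata, and for arbitrary universal conditions on a bounded number of belief
sets (Corollary~\ref{co:post}).
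\item Every operator that comes from a ranking comes from one of height at most
$\omega^{\omega^{k-2}}$. There is a finite-state operator for which this height
is necessary (Theorem~\ref{the:ord}).
\end{enumerate}

Section 2 collects basic properties, and shows that two postulates suffice when
$k\leq2$. Section 3 extends the representation theorem of~\cite{BLS} to all
lengths and to inertia, by adapting its proof. This supplies the upper bound in
the first result. The main work is in Section 4, on undecidability, and Section
5, on ordinals. Before that, we discuss earlier work and fix the definitions.

\subsection{Loops and Postulates}

Loop conditions were used by Lehmann, Magidor and Schlechta~\cite{LMS} to
characterize revision based on distances. Schlechta~\cite{Sch} and
Ben-Naim~\cite{BN} showed that distance operators have no ``normal''
characterization, that is, none by a universal condition that applies the
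operator a bounded number of times. Tur\'an and Yaggie~\cite{TY} used finite model
theory to exhibit a class of revision operators that no finite set of postulates
characterizes. These arguments need an infinite or unbounded supply of models:
over a fixed finite set there are only finitely many operators of those kinds.
Here the set of models is fixed, and the obstruction is algorithmic, so that it
also applies to conditions which are not universal. We borrow one idea from
Schlechta's ``hamster wheel'': a comparison that we do not want the agent to make
is hidden by a cheaper alternative.

Undecidability is known for belief change in more expressive logics. The closest
result is due to Gai{\ss}er, Klumpp and Ribeiro~\cite{GKR}. They show that it is
undecidable whether a preference relation on infinite traces, given by an
automaton, is well-founded, or satisfies the condition needed for contraction in
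linear temporal logic. There the preference is the input. In our problem only
propositional beliefs about the present are given, and the question is whether
any preference explains them.

Preferences between trajectories also underlie the systems of Friedman and
Halpern~\cite{FH} and the belief extrapolation of Dupin de Saint-Cyr and
Lang~\cite{DL}. Ordinal degrees of plausibility go back to Spohn~\cite{Spohn}. Our
upper bound on ordinals is an application of the theory of de Jongh and
Parikh~\cite{dJP}. Their theory also provides long orderings of words, but an
operator sees only a small part of an ordering. The content of our lower bound is
that the beliefs force \emph{every} representing order to be long. Codes for
ordinals that respect deletion of letters were used, for another purpose, by
Chambart and Schnoebelen~\cite{CS}.

\subsection{Finitely Many Epistemic States}

It is argued in~\cite{BLS}, as in~\cite{DP,Leh}, that an epistemic state must
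contain more than a belief set. A modest way to allow this is to give the agent a
finite set of states, with an initial state, a belief set for each state, and a
table that gives the next state after each observation. Such an agent is a
deterministic finite automaton with output. Any postulate of the usual kind can be
checked on it mechanically. These agents are therefore a good test for a proposed
characterization, and all our lower bounds are proved for them.

\subsection{Preferences and Rankings}

Let $X$ be a finite set of $k$ models, and $\cP$ the set of its non-empty subsets.
As in~\cite{BLS}, consistent formulas and belief sets are identified with their
sets of models. An \emph{observation} is a member of $\cP$, and a \emph{history}
is a non-empty word over $X$. An \emph{operator} is a map
$[\;]:\cP^+\rightarrow\cP$. It is \emph{finite-state} if it is computed by a
finite automaton as above. We leave out the empty sequence, which the semantics
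treats like the single observation $X$.

\begin{definition}
A history $h_1\cdots h_l$ \emph{explains} $\sigma=A_1\cdots A_n$ iff there are
$i_1\leq\dots\leq i_n$ with $h_{i_j}\in A_j$ for all $j$. The set of such
histories is $E(\sigma)$.
\end{definition}

We write $g\sub h$, and say that $h$ \emph{contains} $g$, if $g$ is obtained from
$h$ by deleting letters, possibly none.

\begin{definition}
A \emph{preference} is an acyclic relation $<$ on histories such that $g<h$
whenever $g\sub h$ and $g\neq h$. It is a \emph{ranking} if there is a map $r$
into a linear order with $g<h$ iff $r(g)<r(h)$. A ranking is \emph{length-first}
if $|g|<|h|$ implies $g<h$.
\end{definition}

\begin{definition}
A history $h\in E(\sigma)$ is \emph{preferred} for $\sigma$ if no $g\in E(\sigma)$
has $g<h$. A preference \emph{represents} $[\;]$ if, for all $\sigma$, the set
$[\sigma]$ consists of the last models of the preferred histories for $\sigma$. An
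operator is \emph{representable} if some ranking represents it.
\end{definition}

Well-foundedness is automatic (Lemma~\ref{le:wf}), so the representable operators
are exactly those of~\cite[Section 1.4]{BLS}. General preferences are included
because our lower bounds hold for them too.

\subsection{Basic Notation and Known Results}

We identify a history with the corresponding sequence of singletons. A
\emph{selection} of $\sigma=A_1\cdots A_n$ is a word $x=x_1\cdots x_n$ with
$x_i\in A_i$. The \emph{reduct} $\red(h)$ is obtained by replacing each maximal
block of equal letters by one letter, and $h$ is \emph{reduced} if $h=\red(h)$.
Note that $g\sub h$ implies $\red(g)\sub\red(h)$, and that
\begin{equation}\label{eq:E}
E(\sigma)=\{h\mid \red(x)\sub h\text{ for some selection $x$ of $\sigma$}\}.
\end{equation}
We agree that every word explains the empty sequence, and that the empty word
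explains nothing else. Then $gg'$ explains $\sigma$ iff $\sigma$ splits into a
prefix explained by $g$ and a suffix explained by $g'$.

When $k\geq3$, we fix three distinct models $0,1,\#$, and put $B=\{0,1\}$ and
$\bar c=1-c$ for $c\in B$. For a word $w=w_1\cdots w_l$ without $\#$, let
\[
\pad{w}=\#\,w_1\,\#\,w_2\cdots\#\,w_l\,\# .
\]
This is a reduced history, equal to $\#$ if $w$ is empty.

We use the following three results.

\medskip\noindent
(F1) \cite{Hig} Every infinite sequence of words over a finite alphabet has terms
$h_i\sub h_j$ with $i<j$. A partial order with this property is called a well
partial order.

\medskip\noindent
(F2) \cite{dJP} The linear extensions of a well partial order $P$ are well-orders,
and have a largest order type $o(P)$. One has
$o(P)=\sup_{a\in P}\,(o(\{b\mid a\not\leq b\})+1)$. With $\oplus$ and $\otimes$
the natural sum and product, $o(P\times Q)=o(P)\otimes o(Q)$, and
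$o(P_1\cup P_2)\leq o(P_1)\oplus o(P_2)$ for $P_1,P_2\subseteq P$. Passing to a
subset or to a monotone image does not increase $o$.

\medskip\noindent
(F3) \cite{GK}, see also~\cite{Jea}. A \emph{tile set} is a finite set $T$ with
relations $H,V\subseteq T\times T$. A \emph{periodic tiling} is a map
$t:\ZZ_p\times\ZZ_q\rightarrow T$, for some $p,q\geq1$, with
$(t(i,j),t(i+1,j))\in H$ and $(t(i,j),t(i,j+1))\in V$ for all $i,j$. Whether a
tile set has a periodic tiling is $\Sigma^0_1$-complete.

\section{Some Basic Properties of Preferences}

\begin{lemma}\label{le:wf}
Every preference is well-founded. Every preferred history for $\sigma$ is the
reduct of a selection of $\sigma$.
\end{lemma}

\begin{proof}
In a chain $h_0>h_1>\cdots$, (F1) gives $i<j$ with $h_i\sub h_j$, and hence a
cycle. The second claim follows from~(\ref{eq:E}).
\end{proof}

We may therefore define the \emph{height} of a preference. It is the least ordinal
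$\alpha$ for which there is a map $\rho:X^+\rightarrow\alpha$ with
$\rho(g)<\rho(h)$ whenever $g<h$. For a ranking this is the order type of its
levels. Length-first rankings have height $\omega$.

An operator reports only the last model of a history. The next lemma, on which
both lower bounds rest, uses a final observation $B$ to make it report a
preference about the past. We write $<^+$ for the transitive closure of $<$, and
$\leq^+$ for its reflexive version.

\begin{lemma}\label{le:probe}
Let $k\geq3$, and let the preference $<$ represent $[\;]$. Let $u,v$ be reduced
histories ending in $\#$. Suppose that $E(\tau)$ is the set of histories that
contain one of $u0,u1,v0,v1$, and that, for some $c\in B$,
\[
[u\cdot B]=\{c\},\qquad [v\cdot B]=[\tau]=\{\bar c\}.
\]
Then $v\bar c<^+uc$.
\end{lemma}

\begin{proof}
The history $u\bar c$ explains $u\cdot B$ and is not preferred, so $h<u\bar c$ for
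some $h\in E(u\cdot B)$. This $h$ contains $uc$ or $u\bar c$, and the latter would
give a cycle. Hence $uc<^+u\bar c$. In the same way $v\bar c<^+vc$. So every
$h\in E(\tau)$ satisfies $uc\leq^+h$ or $v\bar c\leq^+h$. Since $uc$ explains
$\tau$ and is not preferred, some $h\in E(\tau)$ has $h<uc$. For this $h$,
acyclicity leaves only $v\bar c\leq^+h$.
\end{proof}

With two models there is no room for this device, and the semantics is trivial.

\begin{lemma}\label{le:two}
For $k\leq2$, an operator is representable iff $[\sigma\cdot A]\subseteq A$ and
$[\sigma\cdot X\cdot\tau]=[\sigma\cdot\tau]$, for all observations $A$ and all
possibly empty $\sigma,\tau$ for which the terms are defined.
\end{lemma}

\begin{proof}
The first condition is necessary by Lemma~\ref{le:wf}, and the second because the
two sequences have the same explanations. Conversely, every observation is $X$ or
a singleton. The conditions force $[\sigma]$ to be the last singleton in $\sigma$
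if there is one, and $[X]$ otherwise. Any length-first ranking whose lowest level
is $[X]$ represents this operator.
\end{proof}

\section{A Representation Theorem for All Lengths}

\subsection{Patches and Provable Preference}

We need a special case of the patches of~\cite{BLS}. Let $x$ be a selection of
$\sigma=A_1\cdots A_n$. The \emph{patch} $\Pat(\sigma,x)$ has one member for each
$i$ with $|A_i|>1$, namely $\sigma$ with $A_i$ replaced by $A_i\setminus\{x_i\}$.
Every selection of $\sigma$ other than $x$ is a selection of some member of the
patch.

\begin{definition}\label{def:R}
Given an operator, put $\sigma R\tau$ iff one of the following holds:
\begin{enumerate}
\item $E(\tau)\subseteq E(\sigma)$;
\item $\sigma$ is a selection $x$ of $\tau$, and there is a model $z$ such that,
for every $\tau'\in\Pat(\tau,x)$, $z$ lies in exactly one of $[\tau]$ and
$[\tau']$.
\end{enumerate}
Let $R^\star$ be the transitive closure of the reflexive relation $R$.
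\end{definition}

The first case links sequences of different lengths. The second merges the two
patch cases of~\cite{BLS}.

\subsection{The Theorem}

\begin{theorem}\label{the:rep}
An operator over a finite set $X$ is representable iff the following hold for all
$\sigma$ and all selections $x$ of $\sigma$:
\begin{enumerate}
\item $[\sigma]\subseteq\{\last(x)\}\cup\bigcup_{\tau\in\Pat(\sigma,x)}[\tau]$.
\item If $xR^\star\sigma$, then $\last(x)\in[\sigma]$.
\item There are no distinct reduced histories $g\sub h$ with $hR^\star g$.
\end{enumerate}
\end{theorem}

\begin{proof}
For soundness, let $r$ define a representing ranking, and let $\bar r(\sigma)$ be
the minimum of $r$ on $E(\sigma)$. Call a selection $x$ \emph{optimal} for
$\sigma$ if $\bar r(x)=\bar r(\sigma)$. Since $\bar r(x)=r(\red(x))$, the set
$[\sigma]$ consists of the last letters of the optimal selections. If a member
$\tau$ of a patch of $\sigma$ has a selection $y$ that is optimal for $\sigma$,
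then $\bar r(\tau)=\bar r(\sigma)$, and so
\begin{equation}\label{eq:opt}
\last(y)\in[\tau]\subseteq[\sigma].
\end{equation}
This gives Condition 1.

Next, $\sigma R\tau$ implies $\bar r(\sigma)\leq\bar r(\tau)$. This is clear in the
first case of Definition~\ref{def:R}. In the second case, if $z\in[\tau]$, then
by~(\ref{eq:opt}) an optimal selection of $\tau$ that ends in $z$ belongs to no
member of the patch. If $z\notin[\tau]$, then by~(\ref{eq:opt}) no optimal
selection of $\tau$ belongs to a member of the patch. Either way $x$ is optimal.
Conditions 2 and 3 follow.

For completeness, extend the partial order on the equivalence classes of the
preorder $R^\star$ to a linear order, and let $d(\sigma)$ be the class of
$\sigma$. Then $d(h)=d(\red(h))$. By Condition 3, $d(g)<d(h)$ for distinct reduced
$g\sub h$. Hence
\[
r(h)=(d(h),\,|h|-|\red(h)|),
\]
ordered lexicographically, defines a ranking. Its operator sends $\sigma$ to the
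set $M(\sigma)$ of last letters of the $d$-minimal selections of $\sigma$. We show
$[\sigma]=M(\sigma)$ by induction on the number of selections, following the
induction in~\cite{BLS}. If there is only one selection, this is Condition 1.

Otherwise, let $x$ be any $d$-minimal selection. Let $x'$ be a selection that
differs from $x$ wherever the observation is not a singleton. Every
$\tau\in\Pat(\sigma,x')$ has $x$ as a selection, so by induction
\[
\last(x)\in[\tau]\subseteq M(\sigma).
\]
If $\last(x)\notin[\sigma]$, then $x'R\sigma Rx$. Thus
$d(x')\leq d(\sigma)\leq d(x)\leq d(x')$, so $xR^\star\sigma$, against Condition
2. Therefore $M(\sigma)\subseteq[\sigma]$.

If $z\in[\sigma]\setminus M(\sigma)$, then $z$ lies in none of the sets $[\tau]$.
Again $x'R\sigma Rx$, so $x'$ is $d$-minimal. Condition 1 gives
$z=\last(x')\in M(\sigma)$, a contradiction.
\end{proof}

\begin{corollary}\label{co:pi}
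Representability of the operator of a given finite automaton is a $\Pi^0_1$
property.
\end{corollary}

\begin{proof}
By~(\ref{eq:E}), $E(\tau)\subseteq E(\sigma)$ iff the reduct of each selection of
$\tau$ explains $\sigma$. So $R$ is decidable, and a violation of any of the three
conditions has a finite, checkable witness.
\end{proof}

\section{Representability is not Decidable}

\subsection{Introduction}

\begin{theorem}\label{the:undec}
Fix $k\geq3$. From a tile set $T$ and an integer $m\geq3$ one can compute an
automaton for an operator $[\;]_T$ with the following properties:
\begin{enumerate}
\item If $T$ has no periodic tiling, a length-first ranking represents $[\;]_T$.
\item If $T$ has a periodic tiling, no preference represents $[\;]_T$.
\item In either case, on any $m$ sequences of observations $[\;]_T$ agrees with
the operator of some length-first ranking.
\end{enumerate}
In particular, representability of finite-state operators over $X$ is
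$\Pi^0_1$-complete.
\end{theorem}

We shall make the agent prefer the result of each step of a computation to its
starting point. A preference then exists only if the computation has no cycle. The
difficulty is that an operator must answer \emph{every} sequence of observations.
A sequence might ask it to compare two configurations that are far apart, and the
automaton cannot know which one leads to the other. We arrange that such a
comparison is never needed.

\subsection{Shortest Explanations}

Let $\ell(\sigma)$ be the least length of an explanation of $\sigma$, and
$S(\sigma)$ the set of explanations of this length.

\begin{lemma}\label{le:reg}
If $L\subseteq X^+$ is regular, then so is
$\{\sigma\mid S(\sigma)\cap L\neq\emptyset\}$, effectively.
\end{lemma}

\begin{proof}
Let $\sigma=A_1\cdots A_n$. The number $\ell(\sigma)$ is the least number of
intervals into which $\sigma$ can be cut so that each has a non-empty
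intersection. Cutting greedily from the left is optimal for every prefix. An
automaton that stores the intersection of the current greedy interval therefore
knows at which steps $\ell(A_1\cdots A_t)$ grows.

For a selection $x$, put
$d_t=|\red(x_1\cdots x_t)|-\ell(A_1\cdots A_t)\geq0$. The members of $S(\sigma)$
are the reducts of the selections with $d_n=0$. With
$s=|\red(x_{t+1}\cdots x_n)|$ we have
\[
|\red(x)|\geq|\red(x_1\cdots x_t)|+s-1,\qquad
\ell(\sigma)\leq\ell(A_1\cdots A_t)+s .
\]
So $d_n\geq d_t-1$, and $d_n=0$ forces $d_t\leq1$ for all $t$. A nondeterministic
automaton can now guess $x$, store its latest letter, the greedy intersection and
$d_t\in\{0,1\}$, and run an automaton for $L$ on $\red(x)$.
\end{proof}

In general $S(\sigma)$ is not a product of sets, since different explanations may
cut $\sigma$ at different places. The separator $\#$ removes this problem. A
\emph{subcube} is a set of binary words of the form $B_1\times\dots\times B_l$
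with $\emptyset\neq B_i\subseteq B$.

\begin{lemma}\label{le:cube}
Suppose that every member of $S(\sigma)$ has the form $\pad{y}b$, with $y\in B^*$
and $b\in B$. Then $\{yb\mid\pad{y}b\in S(\sigma)\}$ is a subcube.
\end{lemma}

\begin{proof}
Let $\sigma=A_1\cdots A_n$. For words $u$ and $v$, let $f(u)$ be the largest $t$
such that $u$ explains $A_1\cdots A_t$, and let $s(v)$ be the least $t$ such that
$v$ explains $A_{t+1}\cdots A_n$. Then $uv$ explains $\sigma$ iff
$f(u)\geq s(v)$. Call $t$ a \emph{stop} if $t=n+1$ or $\#\notin A_t$. Then
$f(u\#)+1$ is the first stop after $f(u)$.

Let $u\#v$ and $u'\#v'$ belong to $S(\sigma)$, with $|u|=|u'|$. The word $u'v$ is
too short to explain $\sigma$, so
\[
f(u')<s(v)\leq f(u\#).
\]
Thus $f(u\#)+1$ is a stop after $f(u')$, and $f(u'\#)\leq f(u\#)$. It follows that
$s(v')\leq f(u\#)$, that is, $u\#v'\in S(\sigma)$.

So our set of binary words, which all have the same length, is closed under joining
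a prefix of one member to the complementary suffix of another. By choosing the
letters one at a time from the left, we see that such a set is the product of its
projections.
\end{proof}

\subsection{A Graph in the Cube}

\begin{lemma}\label{le:graph}
Given $T$ and $m\geq3$, there are a directed graph $D$ on a set $C\subseteq B^+$
and a map $\varphi:C\rightarrow\ZZ_{2m}$ such that:
\begin{enumerate}
\item each set $\varphi^{-1}(i)$ is regular, effectively in $T$ and $m$;
\item if $y\rightarrow y'$ is an arc, then $y$ and $y'$ have the same length and
differ in exactly one place, and $\varphi(y')=\varphi(y)+1$;
\item every subcube contained in $C$ consists of one vertex, or of the two ends of
an arc;
\item $D$ has a directed cycle iff $T$ has a periodic tiling.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta=T\times\ZZ_m$, and call $j$ the \emph{mark} of the cell $(t,j)$. A
\emph{move} from $w\in\Delta^+$ replaces one cell $(t,j)$ by $(t',j+1)$, where
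$(t,t')\in V$. It is allowed if all cells to the left have mark $j+1$ and all
cells to the right have mark $j$. A move at the first cell requires, in addition,
that cyclically consecutive tiles of $w$ be related by $H$.

The marks of $w$ determine the only place at which a move can be made. A move at
one cell can be followed only by a move at the next cell, or at the first cell if
there is no next one. So a cycle of moves, started at a suitable point, consists
of complete sweeps from left to right. The rows of tiles at the beginnings of
these sweeps form a periodic tiling. Conversely, a tiling of $\ZZ_p\times\ZZ_q$
gives a cycle of $mq$ sweeps on words of length $p$.

Code the cells by the unit vectors of length $|\Delta|$, and let $\hat w$ be the
resulting \emph{code} of $w$. The \emph{midpoint} of a move from $w$ to $w'$ is the
bitwise disjunction $\hat w\vee\hat w'$. It has exactly one block with two ones. As
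$m\geq3$, the two marks in this block tell which cell is the old one, so the
midpoint determines the move. Let $C$ consist of all codes and midpoints, and let
each move contribute the arcs
\[
\hat w\rightarrow\hat w\vee\hat w'\rightarrow\hat w'.
\]
Let $\varphi(\hat w)$ be twice the sum of the marks of $w$, and let the midpoint
have the value $\varphi(\hat w)+1$.

Properties 2 and 4 are now clear. Property 1 holds because a finite automaton,
reading block by block, can check that a move is allowed and add up the marks.

For Property 3, consider the words of $C$ with $p$ blocks. Codes have $p$ ones and
midpoints have $p+1$. A subcube with more than two members contains words with
three different numbers of ones, so it is not contained in $C$. A subcube in $C$
with two members consists of a midpoint and a code. The code is obtained by erasing
a one in the block that has two, so the pair is an arc.
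\end{proof}

\subsection{The Operator}

\begin{proof}[Proof of Theorem~\ref{the:undec}]
Take $C$, $D$ and $\varphi$ from Lemma~\ref{le:graph}, and let $c(y)\in B$ be the
parity of $\varphi(y)$. Call a history \emph{special} if it is $\pad{y}b$ with
$y\in C$ and $b\in B$, and \emph{ordinary} otherwise. Define $[\sigma]_T$ as
follows.

\begin{itemize}
\item[(a)] If $S(\sigma)$ has ordinary members, $[\sigma]_T$ is the set of their
last letters.
\item[(b)] Otherwise, by Lemmas~\ref{le:cube} and~\ref{le:graph},
\[
S(\sigma)=\{\pad{y}b\mid y\in Q,\ b\in B'\},
\]
where $B'\subseteq B$, and $Q$ is a vertex or an arc. If $B'$ is a singleton, put
$[\sigma]_T=B'$. If $B'=B$, put $[\sigma]_T=\{c(y)\}$, where $y$ is the vertex, or
the target of the arc.
\end{itemize}

\emph{The operator is finite-state.} Consider the $k$ sets of ordinary histories
with a given last letter, and the $4m$ sets $\{\pad{y}b\mid\varphi(y)=i\}$, for
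$i\in\ZZ_{2m}$ and $b\in B$. They are regular, and $[\sigma]_T$ depends only on
which of them meet $S(\sigma)$. Indeed, in case (b) this information gives $B'$
and $\varphi(Q)$. The latter is $\{i\}$ or $\{i-1,i\}$ for a unique $i$, and the
required $c(y)$ is the parity of $i$. By Lemma~\ref{le:reg}, a product of $k+4m$
deterministic automata computes $[\;]_T$.

\emph{Properties 1 and 3.} Let $D'$ be any acyclic set of arcs of $D$, and let
$d(y)$ be the length of a longest path in $D'$ that starts at $y$. It is finite,
since arcs preserve the length of words. Put $r(h)=(|h|,0,0,0)$ for ordinary $h$,
and
\[
r(h)=(|h|,\,1,\,d(y),\,|b-c(y)|)\quad\text{for special }h=\pad{y}b .
\]
The lexicographic order gives a length-first ranking. Since $d$ decreases along
the arcs of $D'$, its operator agrees with $[\;]_T$, except possibly in case (b)
when $Q$ is an arc outside $D'$.

If $T$ has no periodic tiling, take all arcs of $D$. This proves Property 1. Given
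$m$ sequences, take the at most $m$ arcs that occur as $Q$ for them. These are
acyclic, since the length of every cycle of $D$ is a multiple of $2m$. This proves
Property 3.

\emph{Property 2.} Suppose that a preference $<$ represents $[\;]_T$, and let
$y\rightarrow y'$ be an arc. Obtain $\tau$ from $\pad{y}\cdot B$ by putting the
observation $B$ at the one place where $y$ and $y'$ differ. Its selections are
$\pad{y}0$, $\pad{y}1$, $\pad{y'}0$ and $\pad{y'}1$. They are reduced and of equal
length, so they make up $S(\tau)$. By (b),
\[
[\pad{y}\cdot B]_T=\{c(y)\},\qquad [\pad{y'}\cdot B]_T=[\tau]_T=\{c(y')\},
\]
and $c(y)\neq c(y')$. Lemma~\ref{le:probe} gives $\pad{y'}c(y')<^+\pad{y}c(y)$.
Hence $D$ has no cycle, and $T$ has no periodic tiling.

The last claim follows from Properties 1 and 2, (F3) and Corollary~\ref{co:pi}.
\end{proof}

\subsection{Consequences for Postulates}

We describe three kinds of postulates.

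A \emph{concatenation postulate} is a first-order sentence with variables for
models, observations and sequences. It may use any relations and operations on
models and observations, and atoms $z\in[t]$, where $t$ is a concatenation of
sequence variables and observations. Equality between sequences is not an atom.
The postulates of~\cite[Section 2]{BLS} and of~\cite{Leh} are universal sentences
of this kind.

A \emph{synchronous postulate} is a first-order sentence about sequences. It may
use atoms $z\in[\sigma]$, and any relations recognized by finite automata that read
their arguments in parallel. Equality, the prefix relation, componentwise
inclusion and union, and membership in a patch are examples.

A \emph{normal condition}, in the sense of~\cite{BN}, says that
$(\sigma_1,\dots,\sigma_m,[\sigma_1],\dots,[\sigma_m])\in\Phi$ for all
$\sigma_1,\dots,\sigma_m$. Here $m$ is fixed, and $\Phi$ is an arbitrary relation.

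\begin{corollary}\label{co:post}
Let $k\geq3$. Let $\cK$ be the class of operators represented by the members of
some class of preferences that includes all length-first rankings.
\begin{enumerate}
\item The automata whose operators lie in $\cK$ are not recursively enumerable.
\item No finite set of concatenation postulates and synchronous postulates
characterizes $\cK$, even among finite-state operators.
\item No normal condition characterizes $\cK$, even among finite-state operators.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $[\;]_T\in\cK$ iff $T$ has no periodic tiling. This gives the first claim.

For the second, it suffices to decide each postulate on a given automaton. In a
concatenation postulate, a sequence matters only through the map that it induces
on the states, and through being empty or not. So all quantifiers range over
computable finite sets. A synchronous postulate is a first-order sentence about an
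automatic structure, and such sentences are uniformly decidable~\cite{KN}.

For the third, suppose that all members of $\cK$ satisfy a normal condition with
$m$ sequences, where we may assume $m\geq3$. Take a tile set $T$ that has a
periodic tiling. By Theorem~\ref{the:undec}, $[\;]_T$ satisfies the condition and
is not in $\cK$.
\end{proof}

Some restriction on the language is unavoidable, since Theorem~\ref{the:rep} is
itself a finite statement once transitive closure and the relation $R$ are
available.

A common question about a semantics is whether it is compatible with some further
postulates. Here that question is undecidable even for very simple ones.

\begin{corollary}
Let $k\geq3$. Consider postulates of the forms ``$[\sigma]=A$'' and
``$[\sigma\cdot\tau]=[\sigma'\cdot\tau]$ for all possibly empty $\tau$'', where
$\sigma$, $\sigma'$ and $A$ are given explicitly. It is undecidable whether a
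finite set of such postulates is satisfied by some representable operator.
\end{corollary}

\begin{proof}
Take an automaton for $[\;]_T$, with transition function $\delta$, in which every
state is reachable and the initial state is never entered again. For each state
$q$, choose a sequence $\sigma_q$ that leads to it. Postulate
$[\sigma_q\cdot A\cdot\tau]=[\sigma_{\delta(q,A)}\cdot\tau]$ for all $q$ and $A$.
For each non-initial $q$, postulate that $[\sigma_q]$ is the output at $q$. By
induction on the length of sequences, $[\;]_T$ is the only operator that satisfies
these postulates.
\end{proof}

\section{Natural Numbers are not Enough}

\subsection{Introduction}

We now suppose that a ranking exists, and ask how many levels it must have. Put
$\theta_k=\omega^{\omega^{k-2}}$. Thus $\theta_3=\omega^\omega$, and two
propositional variables give $\theta_4=\omega^{\omega^2}$.

\begin{theorem}\label{the:ord}
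Let $k\geq3$.
\begin{enumerate}
\item Every representable operator is represented by a ranking of height at most
$\theta_k$.
\item There is a representable finite-state operator such that every preference
that represents it has height at least $\theta_k$.
\end{enumerate}
\end{theorem}

The reason for infinite ranks is easy to see. The observations
$\{1,0\}\cdot\{1,\#\}\cdot\{1,0\}\cdots$ can be explained by a world that rests at
$1$, or by one that oscillates between $0$ and $\#$. Neither history contains the
other. An agent that always prefers the oscillation places one history above an
infinite ascending chain. We shall nest such choices as deeply as inertia permits.

\subsection{The Upper Bound}

\begin{proof}[Proof of Theorem~\ref{the:ord}, part 1]
Let $W_k$ be the set of reduced words over $k$ letters, including the empty word,
ordered by $\sub$. We show that $o(W_k)\leq\theta_k$ for all $k\geq2$. By (F2), it
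suffices to show, for each word $a=a_1\cdots a_l$, that the words of $W_k$ that do
not contain $a$ have $o<\theta_k$.

For $k=2$ there are finitely many such words. For $k\geq3$, match $a$ greedily
from the left. Each such word is then written as $v_0a_1v_1\cdots a_jv_j$, where
$j<l$ and each $v_i$ is reduced and omits $a_{i+1}$. For fixed $j$, these words
form a monotone image of a subset of $W_{k-1}^{j+1}$. By (F2) and induction, we get
the bound
\[
\bigoplus_{j<l}\omega^{\omega^{k-3}\cdot(j+1)}<\theta_k .
\]

Now restrict a representing ranking to the reduced histories. Ordering each level
linearly gives a linear extension of $\sub$, so the restriction is given by a map
$r$ into $\theta_k$. On all histories, put
\[
r'(h)=\omega\cdot r(\red(h))+(|h|-|\red(h)|).
\]
This defines a ranking of height at most $\omega\cdot\theta_k=\theta_k$. In both
rankings the preferred histories for $\sigma$ are the lowest reduced members of
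$E(\sigma)$, so they represent the same operator.
\end{proof}

\subsection{A Ranking from a Transfinite Word}

Write $X=\Gamma\cup\{\#\}$ with $\Gamma=\{0,1,\dots,k-2\}$, and put
$\gamma=\omega^{k-2}$. We give each ordinal $e<\gamma$ a \emph{colour}
$\lambda(e)\in\Gamma$. If $e$ is zero or a successor, $\lambda(e)$ is the parity of
its finite part. If $e$ is a limit whose Cantor normal form has least exponent $j$,
then $\lambda(e)=j+1$. This colouring has three properties.

\begin{itemize}
\item[(L1)] Every colour occurs cofinally in $\gamma$.
\item[(L2)] The order in which the colours first occur, from $e$ upwards, depends
only on $\lambda(e)$.
\item[(L3)] For every $e>0$ there is $p(e)<e$ such that the colour $\lambda(e)$
does not occur in the interval $[p(e),e)$.
\end{itemize}

For (L1) and (L2), look at $e,e+1,e+2,e+\omega,\dots,e+\omega^{k-3}$, where the
limit terms are absent if $k=3$. The first colour is $\lambda(e)$, and the others
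follow in the order $1,0,2,\dots,k-2$. For (L3), put $p(e'+1)=e'$. If
$e=e'+\omega^j$, with $j\geq1$ and $e'$ a multiple of $\omega^j$, put $p(e)=e'+1$.

A \emph{position} is a pair $(e,i)$ with $e<\gamma$ and $i<\omega$; we call $e$ its
\emph{level}. Positions are ordered by level, and then by $i$. The \emph{label} of
$(e,i)$ is $\#$ if $i$ is even, and $\lambda(e)$ if $i$ is odd.

Place a word $g=a_l\cdots a_1$ greedily, starting from its right end. Let $\pi_1$
be the least position with label $a_1$, and $\pi_{i+1}$ the least position above
$\pi_i$ with label $a_{i+1}$. These exist by (L1). Put $\tp(g)=\pi_l$. Let
$g\prec g'$ iff the sequence $(\pi_l,\dots,\pi_1)$ of $g$ is lexicographically
smaller than that of $g'$, a proper prefix being smaller. The positions determine
the word, so $\prec$ is a linear order on $X^*$.

\begin{lemma}\label{le:order}
If $g\sub g'$ and $g\neq g'$, then $g\prec g'$. If $g\prec g'$, then $ag\prec ag'$
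for every $a\in X$.
\end{lemma}

\begin{proof}
Among all strictly decreasing sequences of positions that spell a word, the greedy
one is least in every term. Hence $\tp$ is monotone for $\sub$. If $g\sub g'$, this
relation persists when the first $i$ letters are removed from both words. So the
sequence of $g$ is termwise at most that of $g'$, and it is shorter. For the second
claim, $g\prec g'$ gives $\tp(ag)\leq\tp(ag')$, and the remaining terms are the
sequences of $g$ and $g'$.
\end{proof}

In this section, let $c(g)\in B$ be the parity of the number of occurrences of $\#$
in $g$. For a history $gz$, with $g\in X^*$ and $z\in X$, put
\begin{equation}\label{eq:r}
r(gz)=\begin{cases}(g,0)&\text{if }z=c(g),\\ (g,1)&\text{otherwise.}\end{cases}
\end{equation}
Compare these pairs lexicographically, using $\prec$. If $g'z'$ is properly
contained in $gz$, then $g'$ is properly contained in $g$. So $r$ defines a ranking.
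Let $[\;]_\infty$ be its operator.

\begin{lemma}\label{le:fs}
The operator $[\;]_\infty$ is finite-state.
\end{lemma}

\begin{proof}
For $\sigma=A_1\cdots A_n$, let $g(\sigma)$ be the $\prec$-least word $g$ such that
$gz\in E(\sigma)$ for some $z$. Put $Z(\sigma)=\{z\mid g(\sigma)z\in E(\sigma)\}$.
Then $[\sigma]_\infty$ is $\{c(g(\sigma))\}$ if this is a subset of $Z(\sigma)$,
and is $Z(\sigma)$ otherwise. Regular languages are closed under reversal, so it
suffices to compute
\[
J(\sigma)=(c(g(\sigma)),Z(\sigma))
\]
by a finite automaton that reads $\sigma$ from right to left.

Let $I(\sigma)=\bigcap_iA_i$. If $I(\sigma)\neq\emptyset$, then $g(\sigma)$ is
empty and $J(\sigma)=(0,I(\sigma))$. Suppose $I(\sigma)=\emptyset$. We first find
the first letter of $g(\sigma)$.

Let $s$ be the largest index with $A_s\cap\dots\cap A_n=\emptyset$. Some $gz$
explains $\sigma$ iff $g$ explains $A_1\cdots A_s$. Put $q_{s+1}=(0,0)$ and, for
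$t=s,\dots,1$, let $q_t$ be the least position $\geq q_{t+1}$ whose label is in
$A_t$. Any explanation of $A_1\cdots A_s$, once placed, gives positions
$q'_1\geq\dots\geq q'_s$ with labels in $A_1,\dots,A_s$. By induction
$q'_t\geq q_t$, so its top is at least $q_1$. Conversely, the distinct positions
among $q_1,\dots,q_s$ spell an explanation whose top is at most $q_1$. Hence
$\tp(g(\sigma))=q_1$, and the first letter $a$ of $g(\sigma)$ is the label of
$q_1$. In particular, $a\in A_1$.

Let the \emph{type} of $(e,i)$ be $(\lambda(e),i\bmod2)$. It determines the label.
Moreover, $A_t$ and the type of $q_{t+1}=(e,i)$ determine the type of $q_t$. If
$A_t$ contains $\#$ or $\lambda(e)$, then $q_t$ is the first of $(e,i)$ and
$(e,i+1)$ whose label is in $A_t$. Otherwise $q_t=(e',1)$, where $e'$ is the first
level above $e$ with colour in $A_t$, and (L2) determines this colour.

Next we find the rest of $g(\sigma)$. For any $\sigma$ and any
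$b\notin I(\sigma)$, let $\sigma/b$ be $\sigma$ without its longest prefix of
observations that contain $b$. It is non-empty, and $bh$ explains $\sigma$ iff $h$
explains $\sigma/b$. For the letter $a$ found above, Lemma~\ref{le:order}
therefore gives
\begin{equation}\label{eq:rec}
g(\sigma)=a\,g(\sigma/a),\qquad Z(\sigma)=Z(\sigma/a).
\end{equation}

After reading $\sigma$, the automaton stores $I(\sigma)$, $J(\sigma)$, the values
$J(\sigma/b)$ for $b\notin I(\sigma)$, and the type of $q_1$ if
$I(\sigma)=\emptyset$. For a single observation these data are immediate. Suppose
that $A$ is now put in front of $\sigma$. Then $I(A\sigma)=A\cap I(\sigma)$, and
if this is non-empty we know $J(A\sigma)$. If it is empty, the new type is computed
from $A$ and the stored type, or from $A$ and the type of $(0,0)$ if none is
stored. This gives the first letter $a\in A$ of $g(A\sigma)$. We have
$a\notin I(\sigma)$ and $(A\sigma)/a=\sigma/a$, so~(\ref{eq:rec}) gives
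$J(A\sigma)$ from the stored $J(\sigma/a)$. Finally, for $b\notin I(A\sigma)$, the
sequence $(A\sigma)/b$ is $\sigma/b$ if $b\in A$, and is $A\sigma$ otherwise. So
all the data can be updated.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{the:ord}, part 2]
The operator $[\;]_\infty$ is representable by construction, and finite-state by
Lemma~\ref{le:fs}. Let $<$ be any preference that represents it. We need two
lemmas. The first finds comparisons on which $<$ must agree with~(\ref{eq:r}), and
the second shows that there are enough of them.

For $w\in\Gamma^*$, put $h(w)=\pad{w}\,c(\pad{w})$. Say that there is a \emph{step}
from $w$ to $w'$ if $w'$ is obtained by replacing one letter of $w$ by a word over
$\Gamma$ of even length, possibly empty, and $\pad{w'}\prec\pad{w}$.

\begin{lemma}\label{le:step}
If there is a step from $w$ to $w'$, then $h(w')<^+h(w)$.
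\end{lemma}

\begin{proof}
Let $w=uxv$ and $w'=uyv$, with $x\in\Gamma$. If $y$ is empty, put
$\tau=\pad{w'}\cdot B$. If $y=y_1\cdots y_l$ with $l>0$, put
\[
\tau=\pad{u}\cdot\{x,y_1\}\cdot\{x,\#\}\cdot\{x,y_2\}\cdots
\{x,\#\}\cdot\{x,y_l\}\cdot\pad{v}\cdot B .
\]
In the second case, consider the selections that end in $b\in B$. Choosing
$y_1\#y_2\cdots\#y_l$ in the middle part gives $\pad{w'}b$. Every other selection
picks $x$ there at least once, so its reduct contains $\pad{w}b$, with equality if
it picks $x$ throughout. In both cases, then, $E(\tau)$ consists of the histories
that contain one of $\pad{w}0$, $\pad{w}1$, $\pad{w'}0$, $\pad{w'}1$.

By~(\ref{eq:r}), the best of these four is $h(w')$. Thus
\[
[\pad{w}\cdot B]_\infty=\{c(\pad{w})\},\qquad
[\pad{w'}\cdot B]_\infty=[\tau]_\infty=\{c(\pad{w'})\}.
\]
The two values differ, because $|w'|-|w|$ is odd. Now apply Lemma~\ref{le:probe}.
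\end{proof}

For $w=x_l\cdots x_1\in\Gamma^*$, put $e_0=0$, and let $e_i$ be the least
$e\geq e_{i-1}$ with $\lambda(e)=x_i$. When $\pad{w}$ is placed, its last $\#$ goes
to $(0,0)$, the letter $x_i$ goes to level $e_i$, and the $\#$ on its left goes to
the next position. If $e_i>e_{i-1}$, then $x_i$ is at $(e_i,1)$. Let $\val(w)$ be
the sum, from left to right, of the ordinals $\omega^{e_i}$ for those $i\geq2$ with
$x_i=x_{i-1}$.

The levels can be made to climb to any target. Given $f\leq d<\gamma$, put $d_0=d$,
and $d_{j+1}=\max(f,p(d_j))$ as long as $d_j>f$. This decreasing sequence ends with
some $d_t=f$. For $M<\omega$, put
\[
y(f,d,M)=\lambda(d)^M\,\lambda(d_0)\lambda(d_1)\cdots\lambda(d_t).
\]
By (L3), when this word is read from the right, starting at level $f$, its letters
receive the levels $d_t,\dots,d_0$, and then $M$ more times $d$. Each of these last
$M$ letters repeats its right neighbour. In particular,
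$\val(y(0,d,M))\geq\omega^d\cdot M$. So $\val$ is unbounded in
$\omega^\gamma=\theta_k$.

\begin{lemma}\label{le:descent}
If $\beta<\val(w)$, there is a step from $w$ to some $w'$ with
$\val(w')\geq\beta$.
\end{lemma}

\begin{proof}
Write $w=uxxv$, where $xx$ is the rightmost pair of equal neighbours. Let $e$ be
their common level. Then $\val(w)=\delta+\omega^e$, where $\delta$ is the
contribution of the letters of $u$.

If $e=0$, take $w'=uxv$. This is a step by Lemma~\ref{le:order}. The letters of $u$
keep their levels and their right neighbours, so $\val(w')=\delta\geq\beta$.

Suppose $e>0$. Let $f$ be the level of the first letter of $v$, or $0$ if $v$ is
empty. That letter differs from $x$, so $f<e$ in either case. By the definition of
levels, the colour $x$ does not occur in $[f,e)$. Choose $d\in[f,e)$ and $M<\omega$
with $\beta\leq\delta+\omega^d\cdot M$. Increasing $M$ if necessary, we may assume
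that $y=y(f,d,M)$ has even length. Put $w'=uxyv$.

In $w'$, the first letter of $y$ has level $d$, so the remaining $x$ again has
level $e$. The letters of $u$ keep their levels and their right neighbours. Hence
$\val(w')\geq\delta+\omega^d\cdot M\geq\beta$. Finally,
\[
\tp(x\pad{yv})=(e,1)<(e,3)=\tp(x\pad{xv}).
\]
So $x\pad{yv}\prec x\pad{xv}$. Putting $\pad{u}$ in front of both words, we get
$\pad{w'}\prec\pad{w}$ from Lemma~\ref{le:order}.
\end{proof}

We return to the theorem. Let $\rho$ be an ordinal-valued map on histories that is
strictly increasing for $<$. We show $\rho(h(w))\geq\val(w)$ by induction on
$\rho(h(w))$. For every $\beta<\val(w)$, Lemmas~\ref{le:descent} and~\ref{le:step}
give a word $w'$ with
\[
\rho(h(w))>\rho(h(w'))\geq\val(w')\geq\beta ,
\]
which proves the claim. Since $\val$ is unbounded in $\theta_k$, the height of $<$
is at least $\theta_k$.
\end{proof}

This separates the semantics from its usual numerical forms.

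\begin{corollary}
For $k\geq3$, some representable finite-state operator is represented by no
preference of any of the following kinds:
\begin{enumerate}
\item smaller rank is preferred, where ranks are natural numbers;
\item larger probability is preferred, for a probability distribution on $X^+$;
\item smaller cost is preferred, where costs are real numbers and, for some fixed
$\varepsilon>0$, each insertion of a model costs at least $\varepsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
All these preferences have height $\omega$. In the second case, inertia makes every
probability positive, so only finitely many histories are preferred to a given one.
In the third case the same holds, because costs tend to infinity with length. Apply
Theorem~\ref{the:ord}.
\end{proof}

\section{Conclusion}

Over a finite set of models, the preferred history semantics, with inertia and with
sequences of every length, is characterized by the conditions of
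Theorem~\ref{the:rep}. With at most two models these reduce to two simple
postulates. With three or more, no finite list in the AGM style can replace them,
because conformity to the semantics is undecidable even for finite-state agents.
The abstract well-ordered scale of~\cite{BLS} is needed as well: on $k\geq3$
models, the least ordinal that serves all representable operators is
$\omega^{\omega^{k-2}}$, and one finite-state agent already requires it. Our
undecidability proof uses the freedom to rank histories of equal length in a
non-local way. It says nothing about narrower classes of rankings, such as those
given by sums of distances between successive models.

\end{document}
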